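# Semidefinite Representations of Half Order for Finite Varieties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laurent reformulated polynomial minimization over a finite variety as a semidefinite program whose moment matrix is indexed by a basis of the quotient algebra. We show that a change of normalization allows this matrix to be truncated. Assume that the ideal contains $n$ polynomials, of degrees $d_1,\dots,d_n$, which have no common zero at infinity and whose Jacobian is nonzero at the real points of the variety. Set $\sigma=\sum_i(d_i-1)$. We give one semidefinite representation of order $\lceil(\sigma+r-1)/2\rceil$ that is exact for all objectives of degree at most $r$. With the usual normalization the known order is $\sigma$, and we show that it can be necessary even for linear objectives. The new normalization depends in general on the real points, but it is explicit for varieties contained in a grid. For grids with at most $t$ values per coordinate, we also find the sharp rank bound under which a positive semidefinite moment matrix of order $t$ comes from a measure.

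## 1 Introduction

Many questions in discrete optimization and real algebraic geometry lead to the problem

$$p^*:=\min\ f(x)\quad\text{s.t. } x\in S:=V\cap\mathbb R^n, \tag{1}$$

where $f\in\mathbb R[x]=\mathbb R[x_1,\dots,x_n]$ and $V\subseteq\mathbb C^n$ is the variety of an ideal $\mathcal I\subseteq\mathbb R[x]$. We assume that $V$ is finite and $S\neq\emptyset$. Inequality constraints are treated in Remark 10.

Let $\mathcal B$ be the set of standard monomials of $\mathcal I$ for a graded monomial ordering, and let $\mathcal B_t$ consist of those of degree at most $t$. A linear functional $L$ on $\mathbb R[x]/\mathcal I$ has the *combinatorial moment matrix of order $t$*

$$M_t(L):=(L(pq))_{p,q\in\mathcal B_t}.$$

Write $\Sigma_t$ for the cone of sums of squares of polynomials of degree at most $t$, taken modulo $\mathcal I$. Thus $M_t(L)\succeq0$ if and only if $L$ is nonnegative on $\Sigma_t$. The usual relaxation of (1) of order $t$ is

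$$\min\ L(f)\quad\text{s.t. } M_t(L)\succeq0,\quad L(1)=1. \tag{2}$$

Laurent [16, Theorem 22 and Corollary 23] proved that (2) is exact when $\mathcal I$ is radical and $\mathcal B_t=\mathcal B$. We ask how small $t$ can be in an exact representation.

**General finite varieties.** Laurent's theorem is dual to a result of Parrilo [18]. It extends Lasserre's theorem [14] that his hierarchy [13] converges finitely on grids. The journal version of [16] removes radicality, and Nie [17] proves finite convergence whenever $S$ is finite.

Hua and Qu [11] consider $n$ equations of degrees $d_1,\dots,d_n$ without common zeros at infinity. They prove exactness at order $\max(\sigma,\lceil \deg f/2\rceil)$, where $\sigma=\sum_i(d_i-1)$. Baldi, Krick and Mourrain [2] treat graded bases and replace $\sigma$ by the largest degree in $\mathcal B$, which is at most $n(d-1)$ for a graded basis of degree at most $d$. Both bounds use the whole of $\mathcal B$.

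**The cube.** For $S=\{\pm1\}^n$, order $\lceil(n+r-1)/2\rceil$ suffices when $\deg f\le r$. This is due to Sakaue, Takeda, Kim and Ito [19], who extended the theorem of Fawzi, Saunderson and Parrilo [8] on quadratic forms. The proofs use the group structure of the cube.

Blekherman, Gouveia and Pfeiffer [5] give low degree certificates with denominators on arbitrary finite real sets. Their denominator depends on the polynomial being certified, so it does not yield a semidefinite representation.

### 1.1 Preliminaries: Residues

Let $h_1,\dots,h_n\in\mathbb R[x]$ have degrees $d_1,\dots,d_n\ge1$. They have *no common zero at infinity* if their homogeneous parts of highest degree have no common zero in $\mathbb C^n\setminus\{0\}$. Assume this, and set

$$\sigma:=\sum_{i=1}^n(d_i-1),\qquad J:=\det(\partial h_i/\partial x_j),\qquad A:=\mathbb C[x]/(h_1,\dots,h_n).$$

The set $X\subseteq\mathbb C^n$ of common zeros is finite, and $A$ is the direct sum of its local algebras at the points of $X$. For $Z\subseteq X$, let $A(Z)$ be the sum of the local algebras at the points of $Z$. Let $e_v$ be the identity element of $A(\{v\})$. It is represented by a real polynomial when $v$ is real. If $J(v)\ne0$, then $pe_v=p(v)e_v$ for all $p\in A$.

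Let $A_k$ be the image in $A$ of the polynomials of degree at most $k$, with $A_k=0$ for $k<0$. We use the following classical result (see [9, Chapter 5] and [7]).

**Theorem 1** *There is a linear functional $\operatorname{Res}$ on $A$ with the following properties.*

(i) *The bilinear form $(p,q)\mapsto\operatorname{Res}(pq)$ is nondegenerate.*

(ii) *$\operatorname{Res}(e_v)=1/J(v)$ whenever $v\in X$ and $J(v)\neq0$.*

(iii) *$A_k^\perp=A_{\sigma-1-k}$ for every integer $k$.*

In (iii), the inclusion $\supseteq$ is the Euler–Jacobi theorem $\operatorname{Res}(A_{\sigma-1})=0$. Equality follows by counting dimensions, since $\dim A_k/A_{k-1}$ is the coefficient of $z^k$ in the palindromic polynomial $\prod_i(1+z+\dots+z^{d_i-1})$. In particular $A_\sigma=A$. Property (i) also gives $A(Z)^\perp=A(X\setminus Z)$.

### 1.2 Contents of the paper

Our main theorem assumes:

**(H)** *The ideal $\mathcal I$ contains polynomials $h_1,\dots,h_n$ with no common zero at infinity, whose Jacobian $J$ does not vanish on $S$.*

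Every radical zero-dimensional ideal satisfies (H), for instance with the minimal polynomials of $x_1,\dots,x_n$ modulo $\mathcal I$. Corollary 9 gives a choice with controlled degrees. Hypothesis (H) also allows multiple nonreal points.

In Section 2 we construct a polynomial $u$, positive on $S$ and independent of $f$. We prove under (H) that

$$\min\ L(uf)\quad\text{s.t. } M_t(L)\succeq0,\quad L(u)=1 \tag{3}$$

is exact for $t=\lceil(\sigma+r-1)/2\rceil$ whenever $\deg f\le r$ (Theorem 5). The semidefinite constraint is the same as in (2). For fixed $r$ this halves the order in [11], and it contains the bound of [19], since $u$ is constant on the cube.

In general, computing $u$ requires knowledge of $S$, which Laurent's representation does not. Corollaries 6 and 8 avoid this when $V$ lies in a real grid and when $V$ is real, respectively.

Section 3 shows that (2) can need order $\sigma$ for a linear objective, for all degrees $d_i\ge2$. It also shows that no positive denominator lowers our order for quadratic objectives on the cube.

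Section 4 concerns rank conditions on grids with at most $t$ values per coordinate. With two values per coordinate and $t\ge2$, Laurent's bound $\operatorname{rank}M_t\le2^t-1$ for the existence of a representing measure becomes $2^{t+1}-3$. If only the moments of degree at most three are to be represented, her bound $\operatorname{rank}M_1\le t$ becomes $2t-1$. Both new bounds are sharp (Theorem 16).

## 2 A Representation of Half Order

Throughout this section, $\sigma$, $J$, $A$ and $X$ refer to polynomials $h_1,\dots,h_n$ as in (H).

### 2.1 Sums of squares with a fixed denominator

**Definition 2** The *denominator* is the element

$$u:=\sum_{v\in S}|J(v)|\,e_v$$

of $\mathbb R[x]/\mathcal I$. If $\mathcal I$ is radical, then $u$ is the function equal to $|J|$ on $S$ and to $0$ on $V\setminus S$.

Partition $X=S\cup X_0\cup T\cup\overline T$. Here $X_0$ consists of the real points of $X$ outside $S$, and $T$ contains one point of each nonreal conjugate pair. Define two subspaces of $\mathbb C^S$:

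$$U_k:=\{p|_S: p\in A_k\cap A(S\cup X_0\cup T)\},\qquad W_k:=\{q|_S: q\in A_k\cap A(S\cup\overline T)\}.$$

Each definition imposes vanishing on only one point of a conjugate pair. This is enough to remove the nonreal points from Hermitian squares, and it preserves duality.

**Lemma 3**

(i) *If $\xi\in U_k$, then $\sum_{v\in S}|\xi(v)|^2e_v\in\Sigma_k$.*

(ii) *If $\eta\in W_k$ and $g\in\mathbb R[x]$ has degree at most $r$, then $g\bar\eta\in U_{k+r}$.*

(iii) *The annihilator of $U_k$ for the bilinear form $\sum_{v\in S}\xi(v)\eta(v)/J(v)$ is $W_{\sigma-1-k}$.*

PROOF. Conjugation of coefficients, $p\mapsto\bar p$, preserves $A_k$ and maps $A(Z)$ onto $A(\overline Z)$.

(i) Let $\xi=p|_S$ with $p$ as in the definition of $U_k$. Then $p\bar p\in A(S\cup X_0)$, and its component at $v\in S$ is $|\xi(v)|^2e_v$. No point of $X_0$ lies in $V$, so $A(X_0)$ maps to zero in $\mathbb C[x]/\mathcal I\mathbb C[x]$. Write $p=p_1+ip_2$ with real polynomials $p_1,p_2$ of degree at most $k$. We obtain

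$$\sum_{v\in S}|\xi(v)|^2e_v\equiv p_1^2+p_2^2\pmod{\mathcal I}.$$

(ii) If $q\in A_k\cap A(S\cup\overline T)$, then $g\bar q\in A_{k+r}\cap A(S\cup T)$.

(iii) Identify $\mathbb C^S$ with $A(S)$. For $\eta\in A(S)$ and $p\in A$, Theorem 1(ii) gives

$$\operatorname{Res}(p\eta)=\sum_{v\in S}p(v)\eta(v)/J(v).$$

Hence $\eta$ annihilates $U_k$ if and only if it belongs to

$$\bigl(A_k\cap A(X\setminus\overline T)\bigr)^\perp=A_{\sigma-1-k}+A(\overline T).$$

This means that $\eta+\tau\in A_{\sigma-1-k}$ for some $\tau\in A(\overline T)$, that is, $\eta\in W_{\sigma-1-k}$. ∎

The next identity is the key step. For real points on a line, it is a form of the duality of discrete orthogonal polynomials (see Borodin [6]). It replaces the argument of [8, 19], in which a certificate is split by degree and the high degree part is multiplied by the parity function.

**Lemma 4** *Let $\varphi:S\to\mathbb R$ be positive and let $k$ be an integer. There are finitely many $\xi_i\in U_k$ and $\eta_j\in W_{\sigma-1-k}$ such that*

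$$|J|\,\varphi=\sum_i|\xi_i|^2+\varphi^2\sum_j|\eta_j|^2\quad\text{on }S. \tag{4}$$

PROOF. Set $\omega:=\sqrt{|J|\varphi}$, and give $\mathbb C^S$ its standard Hermitian inner product. By Lemma 3(iii), the subspaces

$$\{\xi/\omega:\xi\in U_k\}\qquad\text{and}\qquad\{\omega\bar\eta/J:\eta\in W_{\sigma-1-k}\}$$

are orthogonal complements. Choose orthonormal bases $(\xi_i/\omega)_i$ and $(\omega\bar\eta_j/J)_j$ of them. Together these vectors form the rows of a unitary matrix. Its column indexed by $v\in S$ has norm one, so

$$\frac{1}{\omega(v)^2}\sum_i|\xi_i(v)|^2+\frac{\omega(v)^2}{J(v)^2}\sum_j|\eta_j(v)|^2=1.$$

Multiply by $\omega(v)^2$ and use $\omega^4/J^2=\varphi^2$. ∎

Our main result follows.

**Theorem 5** *Assume (H). Let $r\ge1$ and $t\ge\lceil(\sigma+r-1)/2\rceil$.*

(i) *A polynomial $f$ of degree at most $r$ is nonnegative on $S$ if and only if $uf\in\Sigma_t$.*

(ii) *We have*

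$$\operatorname{conv}\{(v^\alpha)_{|\alpha|\le r}:v\in S\}=\{(L(ux^\alpha))_{|\alpha|\le r}: M_t(L)\succeq0,\ L(u)=1\}.$$

*In particular, program (3) attains the value $p^*$ as its minimum for every $f$ of degree at most $r$.*

PROOF. (i) Sufficiency holds because $u>0$ on $S$. For necessity, let $C\subseteq\mathbb R^S$ be the convex cone generated by the functions $|\xi|^2$ with $\xi\in U_t$. It is closed, since the generators with $\|\xi\|=1$ form a compact subset of the standard simplex.

Suppose first that $f>0$ on $S$. Lemma 4 with $\varphi=f$ and $k=t$ gives

$$|J|f=\sum_i|\xi_i|^2+\sum_j|f\bar\eta_j|^2\quad\text{on }S.$$

Since $\sigma-1-t+r\le t$, Lemma 3(ii) shows that $f\bar\eta_j\in U_t$. Thus $|J|f\in C$. If $f$ is only nonnegative, apply this to $f+\varepsilon$ and let $\varepsilon\downarrow0$ to get the same conclusion. By Lemma 3(i),

$$uf=\sum_{v\in S}|J(v)|f(v)e_v\in\Sigma_t.$$

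(ii) For $v\in S$, the functional $L(p)=p(v)/|J(v)|$ satisfies both constraints and has $L(ux^\alpha)=v^\alpha$. By convexity this proves $\subseteq$.

Conversely, let $L$ satisfy the constraints. By (i), $L(ug)\ge0$ for every polynomial $g$ of degree at most $r$ that is nonnegative on $S$. As $L(u)=1$, the vector $(L(ux^\alpha))_\alpha$ satisfies every affine inequality valid for the polytope on the left. Hence it lies in that polytope. ∎

### 2.2 Explicit forms of the representation

A *grid* is a product $G=G_1\times\dots\times G_n$ of nonempty finite subsets of $\mathbb R$. Its ideal is generated by the polynomials $h_i=\prod_{a\in G_i}(x_i-a)$.

**Corollary 6** *Suppose that $\mathcal I$ contains the ideal of a grid $G$. Let $u_i$ be a univariate polynomial that equals $|h_i'|$ on $G_i$. Then Theorem 5 holds with*

$$\sigma=\sum_i(|G_i|-1),\qquad u=\prod_iu_i(x_i).$$

*If $|G_i|=2$ for all $i$, then the usual relaxation (2) is exact at order $\lceil(n+r-1)/2\rceil$ for every $f$ of degree at most $r$.*

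PROOF. The ideal $\mathcal I$ is radical, $V=S\subseteq G$, and $J=\prod_ih_i'(x_i)$. If $G_i=\{a,b\}$, then $|h_i'|=|a-b|$ at both points, so in the last case $u$ is a positive constant. ∎

The last assertion extends the bound of [19] from the cube to all of its subsets, with sums of squares taken modulo the ideal of the subset.

**Example 7** For $G=\{-1,0,1\}^n$ we get $u=\prod_i(1+x_i^2)$. The basis $\mathcal B$ of the grid reaches degree $2n$, whereas (3) is exact at order $n$ for linear objectives and at order $n+1$ for cubic objectives. For $n=1$ and $f=1+x$, the certificate is $(1+x^2)(1+x)\equiv(1+x)^2$ modulo $x^3-x$.

When all points of $V$ are real, a second matrix of the same order removes the absolute value. The resulting program is obtained from $J$ and the multiplication table of $\mathcal B$ by rational operations.

**Corollary 8** *Assume (H) and $V=S$, and let $r,t$ be as in Theorem 5. If $\deg f\le r$, then*

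$$p^*=\min\bigl\{L(J^2f):\ M_t(L)\succeq0,\ \ (L(J^2pq))_{p,q\in\mathcal B_t}\succeq0,\ \ L(J^2)=1\bigr\}.$$

PROOF. Here $\mathbb R[x]/\mathcal I=\mathbb R^S$. The functionals $p\mapsto p(v)/J(v)^2$ are feasible, and one of them has value $p^*$. For $\varepsilon>0$, put $g=f-p^*+\varepsilon$ and apply Lemma 4 with $\varphi=g/|J|$ and $k=t$. Multiplying (4) by $J^2$ gives

$$J^2g=J^2\sum_i|\xi_i|^2+\sum_j|g\bar\eta_j|^2.$$

Both sums lie in $\Sigma_t$ by Lemma 3. Thus every feasible $L$ satisfies $L(J^2f)\ge p^*-\varepsilon$. ∎

**Corollary 9** *Let $\mathcal I$ be radical and generated by any number of polynomials of degree at most $d$ with no common zero at infinity. Then (H) holds with $\sigma=n(d-1)$. Hence Theorem 5 applies with $t=\lceil(n(d-1)+r-1)/2\rceil$.*

PROOF. Let $E$ be the span of the multiples of the generators that have degree at most $d$. The degree $d$ parts of the members of $E$ have no common zero in $\mathbb P^{n-1}(\mathbb C)$. Therefore $n$ general members have degree $d$ and no common zero at infinity.

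Since $\mathcal I$ is radical and zero-dimensional, the gradients of its generators span $\mathbb R^n$ at each $v\in S$. So the Jacobian of $n$ general members of $E$ is nonzero on the finite set $S$. ∎

This covers radical ideals with a graded basis of degree at most $d$, for which the general bound in [2] is $n(d-1)$.

**Remark 10** Assume (H), and let $F=\{v\in S:g_1(v)\ge0,\dots,g_k(v)\ge0\}$ be nonempty. The vanishing ideal of $F$ satisfies (H) with the same $h_i$. Theorem 5 therefore represents optimization over $F$ with a single matrix of the same order $t$.

Alternatively, one can use slack variables. Choose $\varepsilon>0$ so small that $g_j(v)+\varepsilon<0$ whenever $v\in S$ and $g_j(v)<0$. Choose even integers $c_j\ge\max(2,\deg g_j)$ and adjoin the equations $z_j^{c_j}=g_j+\varepsilon$. The new real variety projects onto $F$, and all $z_j$ are nonzero on it. Thus (H) holds with $\sigma$ increased by $\sum_j(c_j-1)$.

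For a 0/1 program with a linear objective and one linear inequality, this gives order $\lceil(n+1)/2\rceil$. The usual hierarchy can need order $n$ for such programs [12].

## 3 Comparison with the Usual Hierarchy

Suppose that (H) holds with $\mathcal I=(h_1,\dots,h_n)$. The leading forms of the $h_i$ are a regular sequence, so every $p\in\mathcal I$ can be written as $\sum_i p_ih_i$ with $\deg(p_ih_i)\le\deg p$. For $2t\ge\sigma$, the functionals on $\mathbb R[x]/\mathcal I$ are therefore exactly the functionals on polynomials of degree at most $2t$ that vanish on all multiples of the $h_i$ of degree at most $2t$.

Consequently, (3) is Lasserre's relaxation of order $t$, as formulated in [11], with a different objective and normalization. Here $u$ and $uf$ are reduced modulo $\mathcal I$ to degree at most $\sigma$.

For $n$ quadrics and fixed $r$, the size of Lasserre's matrix drops from $\binom{2n}{n}=4^{n+o(n)}$ to $\binom{n+t}{n}=(27/4)^{n/2+o(n)}$, which is less than $2.6^n$ for large $n$. The size of the combinatorial moment matrix drops from $2^n$ to $(\frac12+o(1))2^n$.

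We now show that the normalization must be changed to obtain this gain. The following construction adapts one of Blekherman [3].

**Lemma 11** *Let $\mathcal I=(h_1,\dots,h_n)$ satisfy (H), with $V=S$ and $\sigma\ge1$. Fix $w\in S$ and set $c_v:=J(w)/J(v)$. Choose $\lambda_v>0$ for $v\ne w$ such that $\sum_{v\ne w}c_v^2/\lambda_v\le1$. Then*

$$L(p):=\sum_{v\ne w}\lambda_vp(v)-p(w)$$

*satisfies $M_{\sigma-1}(L)\succeq0$. If $\sum_{v\ne w}c_v^2/\lambda_v=1$, this matrix has rank at most $|S|-2$.*

PROOF. By Theorem 1, the functions on $S$ of degree at most $\sigma-1$ form the hyperplane

$$p(w)=-\sum_{v\neq w}c_vp(v).$$

On this hyperplane, the Cauchy–Schwarz inequality gives $p(w)^2\le\sum_{v\ne w}\lambda_vp(v)^2$. In the case of equality, the function with $p(w)=-1$ and $p(v)=c_v/\lambda_v$ for $v\ne w$ lies in the hyperplane and has $L(p^2)=0$. ∎

**Proposition 12** *For all $d_1,\dots,d_n\ge2$, there are polynomials $h_1,\dots,h_n$ of these degrees with the following properties. They have no common zero at infinity, all their common zeros are real and simple, and relaxation (2) of order $\sigma-1$ is not exact for $\mathcal I=(h_1,\dots,h_n)$ and $f=x_n$.*

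PROOF. Let $0<\varepsilon<1/2$ and $\ell:=x_1+\dots+x_{n-1}$. Set

$$h_i=\prod_{j=0}^{d_i-1}(x_i-j)\quad(i<n),\qquad h_n=x_n(x_n-\ell-\varepsilon)\prod_{j=1}^{d_n-2}(x_n-\ell-j).$$

This triangular system has no zero at infinity, its zeros are real and simple, and $p^*=0$.

As $\varepsilon\to0$, the zeros stay bounded, and the only two that collide are the origin $o$ and $w=(0,\dots,0,\varepsilon)$. We have $J(w)=O(\varepsilon)$ and $J(w)/J(o)\to-1$. At all other zeros, $|J|$ stays bounded away from zero.

Take $\lambda_o=2$ and $\lambda_v=\varepsilon^{3/2}$ for $v\ne o,w$. Then $\sum_{v\ne w}c_v^2/\lambda_v\to1/2$, so Lemma 11 applies for small $\varepsilon$. Moreover,

$$L(1)\ge1,\qquad L(x_n)=-\varepsilon+O(\varepsilon^{3/2})<0.$$

Hence $L/L(1)$ is feasible for (2) and has negative value. ∎

To see that the order in Theorem 5 cannot be lowered in general, we use a theorem of Grigoriev [10] and Laurent [15]. For each $k\ge1$, there is a functional $L'$ on the functions of degree at most $2k$ on $\{\pm1\}^{2k+1}$ such that $L'(1)=1$, $M_k(L')\succeq0$ and $L'((x_0+\dots+x_{2k})^2)=0$.

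For a function $p$ on $\{\pm1\}^{2k}$, set $\Lambda_k(p):=L'(p(x_0x_1,\dots,x_0x_{2k}))$. This is defined because even functions on $\{\pm1\}^{2k+1}$ have degree at most $2k$. If $\deg p\le k$, then $x_0^kp(x_0x_1,\dots,x_0x_{2k})$ also has degree at most $k$ as a function on the cube. Therefore

$$\Lambda_k(1)=1,\qquad M_k(\Lambda_k)\succeq0,\qquad\Lambda_k\bigl((1+x_1+\dots+x_{2k})^2\bigr)=0. \tag{5}$$

On the other hand, $(1+x_1+\dots+x_{2k})^2\ge1$ on $\{\pm1\}^{2k}$.

**Proposition 13** *Let $\mathcal I$ be the ideal of $S=\{\pm1\}^n$, where $n\ge2$, and let $k=\lceil(n+1)/2\rceil-1$. There is no positive function $u'$ on $S$ such that $u'f\in\Sigma_k$ for all quadratic polynomials $f$ that are nonnegative on $S$.*

PROOF. The functions $u'$ with this property form a convex set that is invariant under sign changes of the coordinates. If this set is nonempty, averaging shows that it contains a constant. Then $(1+x_1+\dots+x_{2k})^2-1\in\Sigma_k$, where $k=\lfloor n/2\rfloor$. After setting $x_n=1$ if $n$ is odd, this contradicts (5). ∎

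## 4 Rank Conditions at Low Order

Below the order in Theorem 5, exactness can still be certified by the rank of a solution. Let $G$ be a grid. Let $\mathcal P_k=\mathcal P_k(G)$ be the space of functions on $G$ given by polynomials of degree at most $k$, with $\mathcal P_k=0$ for $k<0$. A functional $L$ on $\mathcal P_{2t}$ defines the matrices $M_s(L)$ for $s\le t$.

For grids with two values per coordinate, Laurent [16, Theorem 35] proves that $L$ comes from a measure on $G$ if $M_t(L)\succeq0$ and $\operatorname{rank}M_s(L)\le\sum_{i=1}^s\binom ti$ for some $1\le s\le t$. We determine the best bounds.

Fix integers $2\le m\le t$. Write $\langle j\rangle:=1+z+\dots+z^j$, and compare polynomials in $z$ coefficientwise. Call a decomposition $D=j_0+j_1+\cdots$ into nonnegative integers *admissible* if $j_0\le t-1$ and $j_i\le m-1$ for $i\ge1$. The *greedy* admissible decomposition makes $j_0,j_1,\dots$ as large as possible in turn. Let $H_D:=\prod_i\langle j_i\rangle$ be its product.

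**Lemma 14** *Every admissible decomposition of $D$ satisfies $\prod_i\langle j_i\rangle\ge H_D$. In particular, $\langle j\rangle H_{D-j}\ge H_D$ for $0\le j\le\min(m-1,D)$.*

PROOF. Since $m\le t$, we may sort the parts in nonincreasing order. If the decomposition is not greedy, move one unit from the last positive part to the first part that is below its upper bound. The result is again sorted and admissible. The product does not increase, because

$$\langle a\rangle\langle b\rangle-\langle a+1\rangle\langle b-1\rangle=z^b\langle a-b\rangle\qquad(a\ge b\ge1).$$

Finitely many such moves lead to the greedy decomposition. ∎

The next lemma is a Hilbert function inequality of the type conjectured by Eisenbud, Green and Harris (see [7]). Filtering by linear factors, as in its proof, goes back to Abedelfatah [1].

**Lemma 15** *Let $G$ have at most $m$ values per coordinate, and let $q\in\mathcal P_t$ have no zero on $G$. Let $L\ne0$ be a functional on $\mathcal P_D$ with $L(q\mathcal P_{D-t})=0$. Denote by $\rho_s(L)$ the rank of the pairing $(p,p')\mapsto L(pp')$ on $\mathcal P_s\times\mathcal P_{D-s}$. Then*

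$$\sum_s\rho_s(L)z^s\ge H_D.$$

PROOF. We use induction on $n$. For $n=0$, the hypotheses force $D<t$, and both sides equal $\langle D\rangle$.

For $n\ge1$, write $G=G'\times G_n$ and $x=(x',x_n)$. For $E\subseteq G_n$, put $\ell_E:=\prod_{a\in E}(x_n-a)$. The condition

$$L(\ell_E\mathcal P_{D-|E|})=0$$

holds for $E=G_n$ and fails for $E=\emptyset$. Choose an inclusion-minimal set $E=\{a_0,\dots,a_j\}$ for which it holds. Then $j\le m-1$.

By minimality, each functional $L_i(p):=L(\ell_{E\setminus\{a_i\}}p)$ on $\mathcal P_{D-j}$ is nonzero. In particular $j\le D$. Moreover $L_i$ vanishes on $(x_n-a_i)\mathcal P_{D-j-1}$, so $L_i(p)=L_i(p(x',a_i))$. Thus $L_i$ is a nonzero functional on $\mathcal P_{D-j}(G')$, and it satisfies the hypothesis of the lemma with $q(x',a_i)$. By induction,

$$\sum_s\rho_s(L_i)z^s\ge H_{D-j}.$$

Fix $s$. For each $i$, choose subspaces $Y_i\subseteq\mathcal P_{s-i}(G')$ and $Z_i\subseteq\mathcal P_{D-j-s+i}(G')$ of dimension $\rho_{s-i}(L_i)$ on which the pairing defined by $L_i$ is nonsingular. Consider the pairing defined by $L$ between

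$$\ell_{\{a_0,\dots,a_{i-1}\}}Y_i\subseteq\mathcal P_s\qquad\text{and}\qquad\ell_{\{a_{k+1},\dots,a_j\}}Z_k\subseteq\mathcal P_{D-s}.$$

It is nonsingular for $i=k$. It is zero for $i>k$, since the product then contains the factor $\ell_E$. The resulting block triangular matrix shows that $\rho_s(L)\ge\sum_{i=0}^j\rho_{s-i}(L_i)$. By Lemma 14,

$$\sum_s\rho_s(L)z^s\ge\langle j\rangle H_{D-j}\ge H_D.\qquad∎$$

**Theorem 16** *Let $2\le m\le t$, and let $G$ be a grid with at most $m$ values per coordinate. Let $L$ be a functional on $\mathcal P_{2t}$ with $L(1)=1$ and $M_t(L)\succeq0$.*

(i) *Write $t+1=a(m-1)+b$ with $0\le b<m-1$. If*

$$\operatorname{rank}M_t(L)\le m^a(b+1)-3,$$

*then $L$ is integration against a probability measure on $G$.*

(ii) *For $m=2$, the same conclusion holds if $\operatorname{rank}M_s(L)\le\sum_{i=1}^s\binom{t+1}{i}$ for some $1\le s<t$.*

(iii) *For $m=2$, if $\operatorname{rank}M_1(L)\le2t-1$, then $L$ agrees on $\mathcal P_3$ with a probability measure on $G$.*

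*Each assertion fails for some $G$ and $L$ if its rank bound is increased by one.*

PROOF. (i) Suppose that $L$ does not come from a measure on $G$. Consider the functionals $L'$ such that $M_t(L')\succeq0$ and $L-L'$ comes from a nonnegative measure on $G$. Choose one for which $\operatorname{rank}M_t(L')$ is minimal. Then $L'\ne0$, and $\operatorname{rank}M_s(L')\le\operatorname{rank}M_s(L)$ for all $s\le t$.

Let $K\subseteq\mathcal P_t$ be the kernel of $M_t(L')$. If all members of $K$ vanished at some $v\in G$, then

$$c:=\min\{L'(p^2):p\in\mathcal P_t,\ p(v)=1\}$$

would be positive. Subtracting $c$ times evaluation at $v$ would preserve positive semidefiniteness and lower the rank. So $K$ has no common zero on the finite set $G$, and a general $q\in K$ has no zero on $G$.

Since $L'(q\mathcal P_t)=0$, Lemma 15 with $D=2t$ gives

$$\sum_s\rho_s(L')z^s\ge\langle t-1\rangle\,\langle m-1\rangle^a\langle b\rangle. \tag{6}$$

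The polynomial $\langle m-1\rangle^a\langle b\rangle$ has degree $t+1$ and coefficient sum $m^a(b+1)$. Its first and last coefficients equal $1$. The coefficient of $z^t$ on the right of (6) is the sum of its other coefficients. Hence

$$\operatorname{rank}M_t(L)\ge\rho_t(L')\ge m^a(b+1)-2,$$

which proves (i).

(ii) After deleting constant coordinates and changing the others affinely, we may assume $G=\{\pm1\}^n$. Any functional $\tilde L$ with $M_t(\tilde L)\succeq0$ satisfies

$$p\in\mathcal P_s,\quad \tilde L(p^2)=0\quad\Longrightarrow\quad\tilde L(p\mathcal P_{2t-s})=0 \tag{7}$$

(compare [16, Lemma 36]). Indeed, $(x^\alpha p)^2=p^2$ on $G$, so $x^\alpha p$ is in the kernel of $M_t(\tilde L)$ whenever $|\alpha|\le t-s$.

If $L$ does not come from a measure, apply (7) to the functional $L'$ above. Together with (6), this gives for $s<t$

$$\operatorname{rank}M_s(L)\ge\operatorname{rank}M_s(L')=\rho_s(L')\ge\sum_{i=0}^s\binom{t+1}{i}.$$

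(iii) Again take $G=\{\pm1\}^n$. Let $\operatorname{rank}M_1(L)=k+1$, so that $k\le2t-2$. Renumber the variables so that $1,x_1,\dots,x_k$ form a basis of $\mathcal P_1$ modulo the kernel of $M_1(L)$, and put $x'=(x_1,\dots,x_k)$. For each $j>k$ there is an affine function $\ell_j(x')$ such that $x_j-\ell_j$ is in this kernel. By (7),

$$L((x_j-\ell_j)\mathcal P_{2t-1})=0. \tag{8}$$

Hence $L(f)=L(\tilde f)$ for $\deg f\le2t$, where $\tilde f(x'):=f(x',\ell_{k+1}(x'),\dots,\ell_n(x'))$.

All functions of $x'$ have degree at most $k$, so $L$ restricts to a signed measure on $\{\pm1\}^k$ of total mass one. Multiply the identity $1-\ell_j^2=(x_j-\ell_j)(x_j+\ell_j)$ by the indicator of a point of $\{\pm1\}^k$. As $k+1\le2t-1$, equation (8) shows that the signed measure is supported on

$$S':=\{x'\in\{\pm1\}^k:\ell_j(x')^2=1\text{ for all }j>k\}.$$

Let $f$ have degree at most $3$ and be nonnegative on $G$. Then $\tilde f\ge0$ on $S'$. Apply Theorem 5(i), with the constant denominator of Corollary 6, to the ideal of $S'$ (the case $k=0$ is trivial). It shows that $\tilde f$ agrees on $S'$ with a sum of squares of polynomials of degree at most $\lceil(k+2)/2\rceil\le t$. Thus $L(f)\ge0$, and Farkas' lemma gives the required measure.

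*Sharpness.* Take a grid with $a$ coordinates having $m$ values and one coordinate having $b+1$ values. It has $\sigma=t+1$. The equality case of Lemma 11 gives a functional $L$ with $M_t(L)\succeq0$ and rank at most $m^a(b+1)-2$.

Since $2t\ge\sigma$, the space $\mathcal P_{2t}$ contains all functions on this grid. So $L$, which has a negative weight, comes from no measure. We have $L(1)=\sum_{v\ne w}\lambda_v-1$, and we can choose the $\lambda_v$ with one of them greater than $1$. Then $L(1)>0$, and we may normalize. This proves sharpness in (i).

For $m=2$, the matrix $M_s(L)$ of the same example has size $\sum_{i=0}^s\binom{t+1}i$, which proves sharpness in (ii). For (iii), take $\Lambda_t$ from (5). Its matrix $M_1$ has size $2t+1$ and is singular, and its moments of degree at most two come from no measure on the cube. ∎

For $m=t\ge3$, the bound in (i) is $3t-3$, which matches Blekherman's bound [4] for forms without constraints. For fixed $m$, it grows exponentially in $t$.
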